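\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\Ber}{\mathsf{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}
\title{Minimax Optimal Statistical Classification of Continuous Sequences by Counting Each Training Sample Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In statistical classification, a testing sequence of length $n$ must be matched to one of $M$ training sequences of length $\alpha n$, and all generating distributions are unknown. We determine the largest misclassification exponent that a fixed-length test can guarantee, for every $\alpha$, every Hellinger separation between the classes and every Hellinger radius of distribution uncertainty. Up to an explicit critical separation, the optimum is attained by one test that has no threshold and does not know the separation: the generalized likelihood ratio test with each training sample counted twice. Without uncertainty, the optimal exponent has a closed form with three regimes. The ordinary generalized likelihood ratio test is minimax only in the third, and no test is minimax on the whole of a range that extends the first. Even for classes with disjoint supports, the optimal exponent is only $\log(1+\alpha)+\alpha\log(1+1/\alpha)$. We also find the minimax exponents of sequential and two-phase tests without uncertainty, and we show that for nearby classes a null hypothesis costs half of the training data.
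\end{abstract}

\section{Introduction}

Chernoff's theorem~\cite{chernoff} gives the best exponential decay rate of the error probability when two known distributions are to be told apart and both errors matter equally. The optimal test picks the more likely hypothesis and needs no tuning. In statistical classification~\cite{ziv,gutman}, each distribution is represented only by a training sequence. This paper asks what then replaces Chernoff's exponent, and what replaces the maximum likelihood rule.

The existing exact theory mostly answers a different question. Gutman~\cite{gutman} prescribed one error exponent and optimized the other. His statistic, a generalized Jensen--Shannon divergence, underlies later work on second-order asymptotics~\cite{ztm}, sequential tests~\cite{htk,hlw,liwang} and two-phase tests~\cite{zdb}. Mismatched training data were studied in~\cite{hsuwang}. To balance the two errors of Gutman's test, however, one has to choose its threshold using the unknown distributions. The competitive formulations of Feder and Merhav~\cite{fm} and of Levitan and Merhav~\cite{lm} give general variational characterizations on finite alphabets, which leave an optimization over distributions to be solved. For the related two-sample problem, Ramdas~\cite{ramdas} recently gave the Chernoff exponent against a given alternative pair.

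For continuous sequences, Li \emph{et al.}~\cite{li} and Zhu and Zhou~\cite{zz} proposed a natural target: a test without a threshold whose exponent is guaranteed in terms of the distance between the classes alone. They used the nearest neighbor rule in maximum mean discrepancy (MMD) and allowed \emph{distribution uncertainty}, meaning that the testing distribution need only be close to that of its class. Zhu and Zhou tracked the training ratio $\alpha$, added sequential tests, two-phase tests and a null hypothesis, and asked for converse results. Af\c{s}er~\cite{afser} gave distance-based achievability bounds for discrete alphabets. The minimax sample complexities of likelihood-free testing~\cite{gp,ghp} have matching converses, but only up to constant factors, so they do not determine an exponent.

We take up the target of~\cite{li,zz} and measure distances by the Hellinger angle. This choice involves no kernel, and at $\alpha=\infty$ it leads to the Bhattacharyya distance, the classical lower bound on Chernoff's exponent. For it, the fixed-length problem can be solved exactly.

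\subsection{Main contributions}

We first consider the simple case, which has no null hypothesis. We introduce the \emph{doubling test}, which is the generalized likelihood ratio test (GLRT) run as though every training sample had been observed twice (Theorem~\ref{th:ach}). We then compute the minimax exponent over all tests (Theorem~\ref{th:main}). The doubling test attains it simultaneously for all separations up to a critical value. Without uncertainty, this value is the Bhattacharyya distance $\frac12\log(2+4\alpha)$. The ordinary GLRT is strictly suboptimal throughout that range, and no test can be minimax over a longer initial range (Theorem~\ref{th:limits}). To our knowledge, these results are new even for finite alphabets.

We next quantify two effects that~\cite{zz} examined by comparing achievability bounds. Without uncertainty, we obtain the exact gain of sequential and two-phase tests, which grows without bound as the classes separate (Theorem~\ref{th:seq}). For the general case, we show that at small separations the null hypothesis has the same effect as replacing $\alpha$ by $\alpha/2$ (Theorem~\ref{th:null}).

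\subsection{Organization of the Rest of the Paper}

Section~\ref{s:form} sets up the problem. Sections~\ref{s:simple} and~\ref{s:general} treat the simple and general cases, Section~\ref{s:num} evaluates the formulas, and Section~\ref{s:conc} lists what remains open. The proofs are in the appendix.

\subsection*{Notation}

Logarithms are natural, $[M]:=\{1,\ldots,M\}$, $x_+:=\max\{x,0\}$, and $D(\cdot\|\cdot)$ is relative entropy. Products and squares of vectors are taken coordinatewise. For $u\in[0,\pi/2]$, we set $\ell(u):=-\log\cos u$ and write $\Ber(u)$ for the binary distribution $(\cos^2u,\sin^2u)$.

\section{Problem Formulation}
\label{s:form}

\subsection{Hellinger Metric}

The Hellinger angle between distributions $P$ and $Q$ on $\mathbb{R}$ is
\begin{align}
d(P,Q):=\arccos\int\sqrt{\mathrm{d}P\,\mathrm{d}Q}\in[0,\pi/2].
\end{align}
It is the angle between the square-root densities, and hence a metric. The Bhattacharyya distance is $\ell(d(P,Q))$. Every distribution $T$ satisfies
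\begin{align}\label{bhat}
D(T\|P)+D(T\|Q)\ge 2\ell(d(P,Q)),
\end{align}
with equality when $T$ is the normalized geometric mean of $P$ and $Q$. Indeed, the difference of the two sides is twice the relative entropy from $T$ to that mean. For mutually singular $P$ and $Q$, both sides are infinite.

As in~\cite{tusnady}, we handle continuous data through slowly refining partitions. Fix partitions $\calA_n$ of $\mathbb{R}$ into $k_n$ nondegenerate intervals. Each refines the previous one, together they generate the Borel sets, and $k_n\log n=o(n)$. Let $d_n$ be the angle between the distributions quantized by $\calA_n$. Then~\cite{lv}
\begin{align}\label{quant}
d_n(P,Q)\uparrow d(P,Q)\qquad(n\to\infty).
\end{align}
Our achievability proofs apply unchanged to any space with a countably generated $\sigma$-field. A finite alphabet needs no quantization.

\subsection{Simple Case}

Fix $M\ge2$, $\alpha>0$ and $\delta\ge0$, and let $\calS_\delta(P):=\{Q:d(P,Q)\le\delta\}$. For an unknown tuple $\bP=(P_1,\ldots,P_M)$, the $j$-th training sequence consists of $N=\lceil\alpha n\rceil$ samples from $P_j$. The testing sequence consists of $n$ samples from an unknown $Q$, and all samples are independent. Hypothesis $\rmH_i$ states that $Q\in\calS_\delta(P_i)$. A fixed-length test is a sequence $\Phi=(\phi_n)$ of decision rules. Following~\cite{zz}, we take the worst $Q$ at each sample size:
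\begin{align}
\beta_i(\phi_n|\bP,\delta)&:=\sup_{Q\in\calS_\delta(P_i)}\Pr\{\phi_n\ne\rmH_i\},\\
e(\Phi|\bP,\delta)&:=\liminf_{n\to\infty}-\frac1n\log\max_{i\in[M]}\beta_i(\phi_n|\bP,\delta).
\end{align}
The \emph{separation} of $\bP$ is $\Delta(\bP):=\min_{i\ne j}d(P_i,P_j)$, and $\Delta_n(\bP)$ is the same quantity with $d_n$ in place of $d$. For $2\delta<\Delta\le\pi/2$, the minimax exponent is
\begin{align}\label{minimax}
E^*(\Delta,\delta):=\sup_\Phi\ \inf_{\bP:\,\Delta(\bP)\ge\Delta}e(\Phi|\bP,\delta).
\end{align}
The supremum includes tests designed with knowledge of $\Delta$. A test that attains it is \emph{minimax at $\Delta$}.

\subsection{General Case}

Here there is a further distribution $P_0$, for which no training sequence is available. The null hypothesis $\rmH_{\mathrm r}$ states that $Q\in\calS_\delta(P_0)$. The false alarm probability is the supremum of $\Pr\{\phi_n\ne\rmH_{\mathrm r}\}$ over these $Q$. We define $\bar E^*(\Delta,\delta)$ as in~\eqref{minimax}, using the largest of all $M+1$ error probabilities and requiring $P_0,\ldots,P_M$ to be at pairwise angle at least $\Delta$. Unlike in~\cite{zz}, $P_0$ is held fixed as $n$ grows, just like the other classes.

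\section{Main results for the simple case}
\label{s:simple}

\subsection{Fixed-length Test}

\subsubsection{Test Design and Asymptotic Intuition}

Let $T_0$ and $T_1,\ldots,T_M$ be the empirical distributions on $\calA_n$ of the testing and training sequences. For a weight $\gamma>0$, define
\begin{align}\label{J}
J_\gamma(T_0,T_i):=\min_{(Q',P'):\,d(Q',P')\le\delta}\big\{D(T_0\|Q')+\gamma D(T_i\|P')\big\}.
\end{align}
This is a convex program over distributions on the $k_n$ cells. When $\delta=0$, its solution is $Q'=P'=(T_0+\gamma T_i)/(1+\gamma)$, and $J_\alpha$ is Gutman's statistic. The GLRT chooses the class that minimizes $J_\alpha(T_0,T_i)$. The doubling test chooses
\begin{align}\label{test}
i^*:=\argmin_{i\in[M]}J_{2\alpha}(T_0,T_i),
\end{align}
with ties broken arbitrarily.

To see where the factor two comes from, suppose that class $j$ beats the true class $i$. The large deviations cost of the data is $D(T_0\|Q)+\alpha D(T_i\|P_i)+\alpha D(T_j\|P_j)$. The second term and half of the first add up to at least $\frac12J_{2\alpha}(T_0,T_i)$, and hence to at least $\frac12J_{2\alpha}(T_0,T_j)$. After this exchange, $T_0$ appears in two divergences of equal weight, and so does $T_j$. Thus~\eqref{bhat} applies to both. A similar exchange produces the Bhattacharyya distance in outlier testing with a known nominal distribution~\cite{lnv}.

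\subsubsection{Theoretical Results and Discussions}

For $\theta\in[0,\pi/2]$, define
\begin{align}\label{G}
G_\gamma(\theta):=\min_{0\le\varphi\le\theta}\big\{\ell(\varphi)+\gamma\ell(\theta-\varphi)\big\}.
\end{align}
This function is continuous and nondecreasing in $\theta$. For $\theta>0$, the minimizer satisfies $\tan\varphi=\gamma\tan(\theta-\varphi)$. Therefore
\begin{align}
G_\gamma(\theta)=\tfrac12\log(1+\gamma^2s^2)+\tfrac\gamma2\log(1+s^2),
\end{align}
where $s$ is the positive root of $\gamma s^2+(1+\gamma)s\cot\theta=1$. Since $\ell(u)\ge u^2/2$, we have $G_\gamma(\theta)\ge\gamma\theta^2/(2+2\gamma)$. The ratio of the two sides tends to one as $\theta\to0$.

\begin{theorem}\label{th:ach}
For every $\bP$, $n$ and $i\in[M]$, the doubling test satisfies
\begin{align}
\beta_i(\phi_n|\bP,\delta)\le(M-1)(n+1)^{k_n}(N+1)^{2k_n}\exp\big\{-nG_{2\alpha}\big((\Delta_n(\bP)-2\delta)_+\big)\big\}.
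\end{align}
Consequently, $e(\Phi|\bP,\delta)\ge G_{2\alpha}((\Delta(\bP)-2\delta)_+)$.
\end{theorem}

The exponent is positive whenever the uncertainty sets are disjoint. For $\delta=0$, it exceeds the fixed-length bound of~\cite[Theorem~1]{zz} for every kernel at once. Indeed, let the kernel be bounded by $K_0$, and let $D_1\in(0,4K_0]$ be the smallest squared MMD between two classes. The MMD is at most $2\sqrt{K_0}$ times the total variation distance, which is at most $d$. Hence
\begin{align}
G_{2\alpha}(\Delta(\bP))\ge\frac{D_1}{8K_0(1+\frac1{2\alpha})}>\frac{D_1^2}{32K_0^2(1+\frac2\alpha)},
\end{align}
and the last expression is the bound in~\cite{zz}.

Our main theorem gives the minimax exponent for all parameters. Define
\begin{align}
Y_\Delta(\varphi)&:=\min\big\{\cos(\Delta-\varphi),\ \cos\Delta+\sqrt2\sin(\varphi/2)\big\},\\
E(\Delta,\delta)&:=\min_{2\delta\le\varphi\le\Delta}\big\{\ell(\varphi-2\delta)-2\alpha\log Y_\Delta(\varphi)\big\}.\label{E}
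\end{align}

\begin{theorem}\label{th:main}
Let $M\ge2$, $\alpha>0$ and $0\le2\delta<\Delta\le\pi/2$.
\begin{enumerate}
\item The minimax exponent is $E^*(\Delta,\delta)=E(\Delta,\delta)$.
\item Suppose that, with the convention $\cot\pi=-\infty$,
\begin{align}\label{cond}
\cot(2\Delta-2\delta)+2\alpha\cot\Delta\ge0.
\end{align}
Then $E^*(\Delta,\delta)=G_{2\alpha}(\Delta-2\delta)$, and the doubling test is minimax at $\Delta$.
\item Without uncertainty,
\begin{align}\label{three}
E^*(\Delta,0)=
\begin{cases}
G_{2\alpha}(\Delta)&\text{if }\tan\Delta\le\sqrt{1+4\alpha},\\
-\log\sin2\Delta-2\alpha\log\sin\Delta&\text{if }\sqrt{1+4\alpha}\le\tan\Delta\le1+2\alpha,\\
-\log(1-t^2)-2\alpha\log(t+\cos\Delta)&\text{if }\tan\Delta\ge1+2\alpha,
\end{cases}
\end{align}
where $t$ is the positive root of $(1+\alpha)t^2+t\cos\Delta=\alpha$.
\end{enumerate}
\end{theorem}

Theorems~\ref{th:ach} and~\ref{th:main} are proved in Appendices~\ref{a:ach} and~\ref{a:main}. Condition~\eqref{cond} holds for every $\alpha$ when $\Delta\le\pi/4+\delta$, and for any $\Delta<\pi/2$ once $\alpha$ is large. As $\alpha\to\infty$, the exponent tends to $\ell(\Delta-2\delta)$, the familiar bound for testing between two known Hellinger balls~\cite{birge}. For nearby classes, the fraction of this bound that survives with finite training data tends to $2\alpha/(1+2\alpha)$.

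At the other extreme, \eqref{three} gives
\begin{align}\label{ceiling}
E^*(\pi/2,0)=\log(1+\alpha)+\alpha\log(1+1/\alpha)<1+\log(1+\alpha).
\end{align}
Known distributions with disjoint supports can be told apart without error from one sample. When they are known only through training sequences, the best guaranteed exponent is finite and grows only logarithmically in $\alpha$.

The next theorem, proved in Appendix~\ref{a:limits}, addresses three natural questions. Does the ordinary GLRT do as well? Could another test cover more separations? Would a different distance give a much better guarantee?

\begin{theorem}\label{th:limits}
Let $\delta=0$ and $\Delta\in(0,\pi/2]$.
\begin{enumerate}
\item The GLRT is minimax at $\Delta$ if and only if $\tan\Delta\ge1+2\alpha$.
\item There is a test that is minimax at every separation in $(0,\Delta]$ if and only if $\tan\Delta\le\sqrt{1+4\alpha}$.
\item Let $M=2$, and let $P,W$ be any distributions at angle $\Delta$. There are two pairs of classes, each with the same value as $(P,W)$ of every symmetric $f$-divergence, such that every test has exponent at most $2G_{2\alpha}(\Delta)$ on one of them.
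\end{enumerate}
\end{theorem}

By part~2, the doubling test is minimax on the longest possible initial range. By part~3, its guarantee is within a factor two of optimal beyond that range. Part~3 also shows that no guarantee stated through total variation, Jensen--Shannon divergence or any collection of symmetric $f$-divergences can exceed twice that of Theorem~\ref{th:ach} on any pair.

\subsection{Sequential and Two-phase Tests}

\subsubsection{Test Design and Asymptotic Intuition}

In this subsection $\delta=0$. At time $m$, a sequential test has seen $m$ testing samples and $\lceil\alpha m\rceil$ samples of each class. For $K\in[1,\infty]$, consider sequences of tests with stopping times $\tau_n\le\lceil Kn\rceil$. In the spirit of~\cite{hlw}, we require that $\limsup_n\mathsf{E}[\tau_n]/n\le1$ and that the error probability vanish, under every hypothesis and every tuple of distinct distributions. Define $E_K^*(\Delta)$ by~\eqref{minimax} over this class, still normalizing by $n$.

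We use a two-phase design~\cite{lj,zdb,liwang}. Choose $\eta_n\to0$ with $n\eta_n/(k_n\log n)\to\infty$. At time $n$, if $\min_iJ_\alpha(T_0,T_i)\le\eta_n$, stop and announce a minimizer. Otherwise, continue to time $\lceil Kn\rceil$ and apply a fixed-length test. The second phase is rarely reached, so it does not affect the expected length to first order.

\subsubsection{Theoretical Results and Discussions}

\begin{theorem}\label{th:seq}
For all $\Delta\in(0,\pi/2]$ and $K\in[1,\infty]$,
\begin{align}
E^*_K(\Delta)=\min\big\{2\min\{1,\alpha\}\,\ell(\Delta),\ KE(\Delta,0)\big\}.
\end{align}
For finite $K$, the two-phase test that ends with the doubling test attains this value whenever $\tan\Delta\le\sqrt{1+4\alpha}$.
\end{theorem}

The proof is in Appendix~\ref{a:seq}. The first term is the worst case of the R\'enyi exponent found for finite alphabets in~\cite{hlw,liwang}. The new ingredient is the second term. Two phases match unrestricted sequential testing exactly when $K$ is at least
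\begin{align}
K^*(\Delta):=2\min\{1,\alpha\}\,\ell(\Delta)/E(\Delta,0),
\end{align}
which is also the gain of sequential over fixed-length tests. As $\Delta\to0$, it tends to $\min\{1+2\alpha,2+1/\alpha\}\le3$. By~\eqref{ceiling}, it tends to infinity as $\Delta\to\pi/2$, so no finite $K$ serves all separations.

\section{Main results for the general case}
\label{s:general}

\subsection{Test Design and Asymptotic Intuition}

Set $\lambda:=G_\alpha(\Delta-2\delta)$ and compute $i^*$ by~\eqref{test}. Announce $\rmH_{i^*}$ if $J_\alpha(T_0,T_{i^*})<\lambda$, and announce $\rmH_{\mathrm r}$ otherwise. Two training sequences help to separate two ordinary classes, whereas only one helps to separate a class from the null.

\subsection{Theoretical Results and Discussions}

\begin{theorem}\label{th:null}
For $0\le2\delta<\Delta<\pi/2$,
\begin{align}
G_\alpha(\Delta-2\delta)\le\bar E^*(\Delta,\delta)\le\frac{G_\alpha(\Delta-2\delta)}{1-\sin\Delta},
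\end{align}
and the above test achieves the lower bound.
\end{theorem}

The proof is in Appendix~\ref{a:null}. As $\Delta\to0$, the minimax exponent is $G_{2\alpha}(\Delta-2\delta)$ in the simple case and $(1+o(1))G_\alpha(\Delta-2\delta)$ in the general case. To first order, allowing a null hypothesis is the same as discarding half of every training sequence.

\section{Numerical Results}
\label{s:num}

All numbers below are evaluations of formulas with $\alpha=1$. Table~\ref{tab} lists the exponents for $\delta=0$. Its second and third rows are the two regime boundaries.

\begin{table}[h]
\centering
\caption{Exponents for $\alpha=1$ and $\delta=0$}
\label{tab}
\begin{tabular}{cccc}
\hline
Bhattacharyya distance $\ell(\Delta)$ & Doubling guarantee $G_2(\Delta)$ & Fixed-length $E^*(\Delta,0)$ & Sequential $E^*_\infty(\Delta)$\\
\hline
$0.281$ & $0.176$ & $0.176$ & $0.563$\\
$0.896$ & $0.476$ & $0.476$ & $1.792$\\
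$1.151$ & $0.570$ & $0.616$ & $2.303$\\
$\infty$ & $0.955$ & $1.386$ & $\infty$\\
\hline
\end{tabular}
\end{table}

The first row corresponds to the example of~\cite{zz}, with unit-variance Gaussian classes whose means are $1.5$ apart. That example lets the testing mean move by $0.1$, which stays within a Hellinger ball of radius $\delta=0.05$. Theorem~\ref{th:ach} then guarantees the exponent $0.129$, while the fixed-length bound of~\cite{zz} with a unit-bandwidth Gaussian kernel is $0.0011$. This compares guarantees, and the MMD test may do better than its bound.

The loss of the GLRT does not disappear for nearby classes. Let $P_1=Q$ and $P_2$ be Bernoulli with parameters $\varepsilon$ and $0$, and let $T_0,T_1,T_2$ have parameters $0.4\varepsilon,1.4\varepsilon,0$. As $\varepsilon\to0$, we have $J_1(T_0,T_1)\approx0.294\varepsilon$ and $J_1(T_0,T_2)\approx0.277\varepsilon$, so the GLRT errs on these types. Their large deviations cost is about $0.305\varepsilon$, whereas the doubling test guarantees $(1+o(1))\varepsilon/3$.

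\section{Conclusion}
\label{s:conc}

We found the minimax exponent of fixed-length classification under Hellinger separation and uncertainty. Up to a critical separation, it is attained by doubling the weight of the training data in the GLRT. The optimality is a worst-case statement at each separation, and we do not claim that the doubling test beats the GLRT on every pair of distributions.

Three questions remain open. The two bounds in Theorem~\ref{th:null} agree only to first order in $\Delta$. Theorem~\ref{th:seq} assumes $\delta=0$. Finally, the doubling test adapts to the separation but uses the radius $\delta$, and we have not determined the cost of adapting to $\delta$ as well.

\appendix

\subsection{Proof of Theorem~\ref{th:ach}}
\label{a:ach}

In all achievability proofs, $Q$ and $P_j$ denote the quantized distributions. By~\eqref{quant}, they still satisfy $d(Q,P_i)\le\delta$ under $\rmH_i$. For $j\ne i$, put
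\begin{align}
I_{ij}:=D(T_0\|Q)+\alpha D(T_i\|P_i)+\alpha D(T_j\|P_j).
\end{align}
A sample of size $m$ from $P$ on $k$ letters has at most $(m+1)^k$ possible types, and type $T$ has probability at most $e^{-mD(T\|P)}$~\cite[Ch.~11]{ct}. Since $N\ge\alpha n$, for every $\lambda$ we have
\begin{align}\label{types}
\Pr\{I_{ij}\ge\lambda\}\le(n+1)^{k_n}(N+1)^{2k_n}e^{-n\lambda}=e^{-n\lambda+o(n)}.
\end{align}
The same bound holds for $D(T_0\|Q)+\alpha D(T_j\|P_j)$, for any $j$.

Suppose that $\rmH_i$ holds and $i^*=j\ne i$. Let $(Q',P')$ attain $J_{2\alpha}(T_0,T_j)$. Because $(Q,P_i)$ is feasible in~\eqref{J},
\begin{align}
D(T_0\|Q)+2\alpha D(T_i\|P_i)\ge J_{2\alpha}(T_0,T_i)\ge D(T_0\|Q')+2\alpha D(T_j\|P').
\end{align}
Halving this inequality and using~\eqref{bhat} gives
\begin{align}
I_{ij}&\ge\tfrac12\big[D(T_0\|Q)+D(T_0\|Q')\big]+\alpha\big[D(T_j\|P')+D(T_j\|P_j)\big]\\
&\ge\ell(d(Q,Q'))+2\alpha\ell(d(P',P_j)).
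\end{align}
The triangle inequality along $P_i,Q,Q',P',P_j$ yields $d(Q,Q')+d(P',P_j)\ge\Delta_n(\bP)-2\delta$. Hence $I_{ij}\ge G_{2\alpha}((\Delta_n(\bP)-2\delta)_+)$. Applying~\eqref{types} and summing over $j$ proves the finite-sample bound, which does not depend on $Q$. The exponent follows from~\eqref{quant}.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:main}}
\label{a:main}

\subsubsection{Achievability}

The second branch of $Y_\Delta$ arises because square-root densities are nonnegative.

\begin{lemma}\label{l:geo}
Let $p,w,p',w'$ be nonnegative unit vectors with $\ip{p}{w}\le\cos\Delta$ and $\ip{p'}{w'}\le\cos\Delta$. If $p$ and $p'$ are at angle $\varphi\le\Delta$, then $\ip{p}{w'}\ip{p'}{w}\le Y_\Delta(\varphi)^2$.
\end{lemma}

\begin{proof}
By the triangle inequality, each factor is at most $\cos(\Delta-\varphi)$. Also, $\|p-p'\|=2\sin(\varphi/2)$, and $\|w-w'\|\le\sqrt2$ because $\ip{w}{w'}\ge0$. Therefore
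\begin{align*}
\ip{p}{w'}+\ip{p'}{w}=\ip{p}{w}+\ip{p'}{w'}+\ip{p-p'}{w'-w}\le2\cos\Delta+2\sqrt2\sin(\varphi/2).
\end{align*}
The inequality of arithmetic and geometric means finishes the proof.
\end{proof}

We use a constrained likelihood test of the kind considered in~\cite{fm,lm}. Fix $\Delta'\in(2\delta,\Delta)$ and define
\begin{align}
\Lambda_{ij}:=\inf\big\{D(T_0\|R)+\alpha D(T_i\|P)+\alpha D(T_j\|W):\ d(R,P)\le\delta,\ d(P,W)\ge\Delta'\big\}.
\end{align}
We claim that
\begin{align}\label{pair}
\Lambda_{ij}+\Lambda_{ji}\ge2E(\Delta',\delta).
\end{align}
Take $(R,P,W)$ feasible for $\Lambda_{ij}$ and $(R',P',W')$ feasible for $\Lambda_{ji}$. Denote square roots by lowercase letters and put $\varphi:=d(P,P')$, so that $d(R,R')\ge(\varphi-2\delta)_+$. By~\eqref{bhat}, half the sum of the two objectives is at least
\begin{align}\label{half}
\ell((\varphi-2\delta)_+)-\alpha\log\big(\ip{p}{w'}\ip{p'}{w}\big).
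\end{align}
If $\varphi\le\Delta'$, Lemma~\ref{l:geo} and the monotonicity of $Y_{\Delta'}$ show that~\eqref{half} is at least the objective of~\eqref{E} at $\max\{\varphi,2\delta\}$. If $\varphi>\Delta'$, then~\eqref{half} is at least $\ell(\Delta'-2\delta)$. This is the objective at $\Delta'$, since $Y_{\Delta'}(\Delta')=1$. Thus~\eqref{pair} holds.

The test announces $\rmH_i$ if $\Lambda_{ij}<E(\Delta',\delta)$ for all $j\ne i$. By~\eqref{pair}, at most one $i$ qualifies. If none does, the decision is arbitrary. Suppose that $\Delta(\bP)\ge\Delta$. For large $n$ we have $\Delta_n(\bP)\ge\Delta'$, so an error under $\rmH_i$ implies $I_{ij}\ge\Lambda_{ij}\ge E(\Delta',\delta)$ for some $j$. By~\eqref{types}, $E^*(\Delta,\delta)\ge E(\Delta',\delta)$. Finally, $E(\cdot,\delta)$ is lower semicontinuous, by compactness in~\eqref{E}. Letting $\Delta'\uparrow\Delta$ gives $E^*(\Delta,\delta)\ge E(\Delta,\delta)$.

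\subsubsection{Converse}

We describe hard examples on finite alphabets. They are embedded in $\mathbb{R}$ by giving each letter a density inside its own cell of a fixed $\calA_m$. This preserves all divergences, including after quantization by $\calA_n$ for $n\ge m$. Each class that is not mentioned gets a letter of its own, the same in all examples being compared.

Call $\bR=(Q,P_1,P_2)$ an \emph{instance}. For a triple of distributions $\bT=(T_0,T_1,T_2)$, put
\begin{align}
I(\bT\|\bR):=D(T_0\|Q)+\alpha D(T_1\|P_1)+\alpha D(T_2\|P_2).
\end{align}
The exponent of a test on an instance is the limit inferior of $-\frac1n\log$ of its error probability there. It is an upper bound on $e(\Phi|\bP,\delta)$.

\begin{lemma}\label{l:com}
Let $\bR$ and $\bR'=(Q',P_1',P_2')$ be instances of different hypotheses.
\begin{enumerate}
\item[(a)] Suppose that, for infinitely many $n$, a test fed with data from $\bT$ makes a decision that is wrong for $\bR$ with probability at least $\frac12$. Then its exponent on $\bR$ is at most $I(\bT\|\bR)$.
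\item[(b)] For every $\bT$, every test has exponent at most $I(\bT\|\bR)$ on $\bR$ or at most $I(\bT\|\bR')$ on $\bR'$.
\item[(c)] Suppose that an involution $\sigma$ of the alphabet maps $(Q,P_1,P_2)$ to $(Q',P_2',P_1')$, and that
\begin{align}
V:=\ell(d(Q,Q'))+2\alpha\ell(d(P_2,P_2'))<\infty.
\end{align}
If $\bT$ is the componentwise normalized geometric mean of $\bR$ and $\bR'$, then $I(\bT\|\bR)=I(\bT\|\bR')=V$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), assume that $I:=I(\bT\|\bR)<\infty$ and fix $\varepsilon>0$. By the law of large numbers, the log-likelihood ratio of $\bT$ to $\bR$ is at most $n(I+\varepsilon)$ with probability tending to one under $\bT$. Hence the error probability under $\bR$ is at least $\frac14e^{-n(I+\varepsilon)}$ infinitely often. Part (b) follows because every decision is wrong for $\bR$ or for $\bR'$. For (c), $\sigma$ fixes $T_0$ and exchanges $T_1$ with $T_2$, so the two costs are equal. Their sum is $2V$ by the equality case of~\eqref{bhat}.
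\end{proof}

Put $\varphi_0:=2\Delta-\pi/2$. The identity
\begin{align}
\cos(\Delta-\varphi)=\cos\Delta+2\sin(\Delta-\varphi/2)\sin(\varphi/2)
\end{align}
shows that $Y_\Delta$ equals its first branch for $\varphi\ge\varphi_0$ and its second branch for $\varphi\le\varphi_0$.

Let $\varphi$ attain~\eqref{E}, and let $\sigma$ exchange the first two of three letters. If $\varphi\ge\varphi_0$, put $u:=\pi/4-\varphi/2$, so that $u+\Delta\le\pi/2$, and take
\begin{align}
p=(\cos u,\sin u,0),\qquad w=(\cos(u+\Delta),\sin(u+\Delta),0).
\end{align}
If $\varphi<\varphi_0$, put $t:=\sqrt2\sin(\varphi/2)<\sin\Delta-\cos\Delta$, and take
\begin{align}
p=\Big(t+\cos\Delta,\ \cos\Delta,\ \sqrt{\sin^2\Delta-(t+\cos\Delta)^2}\Big),\qquad w=(0,1,0).
\end{align}
In both cases $p$ and $w$ are nonnegative unit vectors with
\begin{align}
\ip{p}{w}=\cos\Delta,\qquad\ip{p}{\sigma p}=\cos\varphi,\qquad\ip{\sigma p}{w}=Y_\Delta(\varphi).
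\end{align}
Let $q$ be the point at angle $\delta$ from $p$ on the arc from $p$ to $\sigma p$. Then $q$ and $\sigma q$ are at angle $\varphi-2\delta$. Now $(q^2,p^2,w^2)$ is an instance of $\rmH_1$, and $((\sigma q)^2,(\sigma w)^2,(\sigma p)^2)$ is an instance of $\rmH_2$. Both have separation $\Delta$. By Lemma~\ref{l:com}(b) and (c), every test has exponent at most $E(\Delta,\delta)$ on one of them. This proves part~1.

\subsubsection{Evaluation}

The objective of~\eqref{E} is at least $f(\varphi):=\ell(\varphi-2\delta)+2\alpha\ell(\Delta-\varphi)$, with equality for $\varphi\ge\varphi_0$. The function $f$ is convex with minimum $G_{2\alpha}(\Delta-2\delta)$. Its minimizer is at least $\varphi_0$ if $\varphi_0\le2\delta$, and also if $\varphi_0>2\delta$ and
\begin{align}
f'(\varphi_0)=-\cot(2\Delta-2\delta)-2\alpha\cot\Delta\le0.
\end{align}
Together with Theorem~\ref{th:ach}, this proves part~2.

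For $\delta=0$, condition~\eqref{cond} reads $\tan^2\Delta\le1+4\alpha$. If it fails, $f$ increases on $[\varphi_0,\Delta]$, so we may restrict to $\varphi\le\varphi_0$. In the variable $t=\sqrt2\sin(\varphi/2)\in[0,\sin\Delta-\cos\Delta]$, the objective is the convex function
\begin{align}
-\log(1-t^2)-2\alpha\log(t+\cos\Delta).
\end{align}
Its derivative has the sign of $(1+\alpha)t^2+t\cos\Delta-\alpha$. At the right endpoint, this expression equals $\sin\Delta\,(\sin\Delta-(1+2\alpha)\cos\Delta)$. The minimum is therefore at the right endpoint if $\tan\Delta\le1+2\alpha$, and at the stationary point otherwise. This proves part~3.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:limits}}
\label{a:limits}

\subsubsection{The GLRT is minimax in the third regime}

Suppose that the GLRT prefers $j$ to the true class $i$, and assume $I_{ij}<\infty$. Let $g(x):=x\log x$. On each cell write
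\begin{align*}
a=T_0,\quad b=\alpha T_i,\quad c=\alpha T_j,\quad s=a+b+c,\quad p=\sqrt{P_i},\quad w=\sqrt{P_j}.
\end{align*}
With sums running over cells,
\begin{align}
I_{ij}&=\sum\big[g(a)+g(b)+g(c)-2(a+b)\log p-2c\log w\big]-2\alpha\log\alpha,\label{g1}\\
0&\le J_\alpha(T_0,T_i)-J_\alpha(T_0,T_j)=\sum\big[g(b)-g(a+b)-g(c)+g(a+c)\big].\label{g2}
\end{align}
Let $t$ be as in~\eqref{three}. The log-sum inequality and the convexity of $g$ give, respectively,
\begin{align}
g(a+b)-(a+b)\log p+g(c)-c\log(tw)&\ge g(s)-s\log(p+tw),\label{g3}\\
g(a)+g(s)&\ge g(a+b)+g(a+c).\label{g4}
\end{align}
Subtract the sum in~\eqref{g2} from~\eqref{g1}, and then apply twice~\eqref{g3} and once~\eqref{g4}. We obtain
\begin{align}
I_{ij}\ge\sum s\log\frac{s}{(p+tw)^2}+2\alpha\log\frac t\alpha
\ge(1+2\alpha)\log\frac{1+2\alpha}{1+2t\ip{p}{w}+t^2}+2\alpha\log\frac t\alpha,
\end{align}
where the last step is again the log-sum inequality. If $\Delta(\bP)\ge\Delta$, then $\lim_n\ip{p}{w}\le\cos\Delta$. The equation for $t$ says that $t(t+\cos\Delta)=\alpha(1-t^2)$, whence $1+2t\cos\Delta+t^2=(1+2\alpha)(1-t^2)$. Thus
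\begin{align}
I_{ij}\ge-\log(1-t^2)-2\alpha\log(t+\cos\Delta)-o(1).
\end{align}
By~\eqref{types} and~\eqref{three}, the GLRT is minimax when $\tan\Delta\ge1+2\alpha$.

\subsubsection{No test is minimax at two points of the second regime}

Let $\sqrt{1+4\alpha}\le\tan\Delta<\tan\Delta'\le1+2\alpha$. Put $L:=\log\tan\Delta$ and $L':=\log\tan\Delta'$, so that $0<L<L'$. For small $z>0$, take
\begin{align}
\bR:&\quad Q=P_1=\Ber(\Delta),\quad P_2=\Ber(0),\\
\bR':&\quad Q'=P_2'=\Ber(\pi/2-z-\Delta'),\quad P_1'=\Ber(\pi/2-z).
\end{align}
These are instances of $\rmH_1$ and $\rmH_2$, with separations $\Delta$ and $\Delta'$. Put $\xi:=\alpha z\log(1/z)$ and $\varepsilon:=\xi/(L+L')$. Let $T_0=(\frac12+\varepsilon,\frac12-\varepsilon)$, $T_1=(z,1-z)$ and $T_2=(1,0)$. Expanding each divergence and using the middle line of~\eqref{three},
\begin{align}
I(\bT\|\bR)&=E(\Delta,0)+2L\varepsilon-\xi+O(z),\\
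I(\bT\|\bR')&=E(\Delta',0)-2L'\varepsilon+\xi+O(z).
\end{align}
Both corrections equal $-\xi(L'-L)/(L'+L)+O(z)$, which is negative for small $z$. By Lemma~\ref{l:com}(b), no test is minimax at both $\Delta$ and $\Delta'$.

Together with Theorem~\ref{th:main}, this proves part~2. Since the GLRT is minimax at $\tan\Delta'=1+2\alpha$, it also shows that the GLRT is not minimax when $\sqrt{1+4\alpha}\le\tan\Delta<1+2\alpha$.

\subsubsection{The GLRT is not minimax in the first regime}

Let $\tan\Delta<\sqrt{1+4\alpha}$. Write $\Delta=\varphi+\psi$ with $\varphi,\psi>0$ and $\tan\varphi=2\alpha\tan\psi$. By Appendix~\ref{a:main}, $\varphi>\varphi_0$, that is, $\psi<\pi/4-\varphi/2$. Hence $\tan\varphi<2\alpha(1-\sin\varphi)/\cos\varphi$, so $\sin\varphi<2\alpha/(1+2\alpha)$. It follows that
\begin{align}
\kappa:=\frac1{(1+2\alpha)\cos\varphi}\in(0,1).
\end{align}

Use four letters $\omega\in\{\pm\omega_1,\pm\omega_2\}$, where $0<\omega_1<\pi/4<\omega_2<\pi/2-\varphi/2-\psi$. Choose weights $c_\omega=c_{-\omega}>0$ with $\sum c_\omega=2$ and $\sum c_\omega\cos2\omega=0$. The vectors $v_u(\omega):=\sqrt{c_\omega}\cos(u-\omega)$ satisfy $\ip{v_u}{v_{u'}}=\cos(u-u')$, and they are positive for $|u|\le\varphi/2+\psi$. Set
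\begin{align*}
p=v_{-\varphi/2},\quad p'=v_{\varphi/2},\quad w=v_{\varphi/2+\psi},\quad w'=v_{-\varphi/2-\psi}.
\end{align*}
The instance $\bR=(p^2,p^2,w^2)$ of $\rmH_1$ has separation $\Delta$. Let
\begin{align}
\bT=\Big(\frac{pp'}{\cos\varphi},\frac{pw'}{\cos\psi},\frac{p'w}{\cos\psi}\Big),\qquad F(\bT):=J_\alpha(T_0,T_1)-J_\alpha(T_0,T_2).
\end{align}
The symmetry $\omega\mapsto-\omega$ gives $F(\bT)=0$. By Lemma~\ref{l:com}(c), it also gives $I(\bT\|\bR)=G_{2\alpha}(\Delta)$.

From $p\sin(\varphi+\psi)=w'\sin\varphi+p'\sin\psi$ and $\tan\varphi=2\alpha\tan\psi$, we get $T_0+2\alpha T_1=(1+2\alpha)p^2$. Consequently $T_0+\alpha T_1=(\frac12+\alpha)(p^2+\kappa pp')$, and likewise $T_0+\alpha T_2=(\frac12+\alpha)(p'^2+\kappa pp')$.

Let $x:=\log(p'/p)$, which is odd and strictly increasing in $\omega$. Up to additive constants, the gradients of $I(\bT\|\bR)$ and of $F$ with respect to $T_0$ are $x$ and $h(x)$, where
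\begin{align}
h(x)=\log\frac{e^x+\kappa}{e^{-x}+\kappa},\qquad h'(x)=1+\frac{1-\kappa^2}{1+\kappa^2+2\kappa\cosh x}.
\end{align}
The function $h$ is odd and strictly concave on $(0,\infty)$, so $h(x)/x$ takes different values at $\omega_1$ and $\omega_2$. The two gradients are therefore linearly independent odd vectors. A small odd perturbation of $T_0$ then gives a triple $\tilde\bT$ with
\begin{align}
F(\tilde\bT)>0,\qquad I(\tilde\bT\|\bR)<G_{2\alpha}(\Delta).
\end{align}

For data drawn from $\tilde\bT$, the empirical distributions on $\calA_n$ have expected $L_1$ error $O(\sqrt{k_n/n})\to0$. Moreover, $J_\alpha$ is uniformly continuous in $L_1$, with a modulus that does not depend on $k_n$. To see this, note that $J_\alpha$ is a sum over cells of a function $\chi$ that is continuous and homogeneous of degree one on $[0,\infty)^2$. For each $\varepsilon>0$, such a function satisfies $|\chi(y)-\chi(y')|\le\varepsilon\|y\|_1+C_\varepsilon\|y-y'\|_1$.

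Hence the GLRT rejects $\rmH_1$ with probability tending to one under $\tilde\bT$. By Lemma~\ref{l:com}(a), its exponent on $\bR$ is below $G_{2\alpha}(\Delta)=E^*(\Delta,0)$. This completes part~1.

\subsubsection{Symmetric $f$-divergences}

Take four disjoint copies of $\mathbb{R}$, identified with disjoint intervals. Give them the weights $\frac\nu2,\frac\nu2,\frac{1-\nu}2,\frac{1-\nu}2$, where $\nu\in[0,1]$. Define four distributions by listing their conditional laws on the copies:
\begin{align*}
P_1&=(P,W,P,W),&P_2&=(W,P,W,P),\\
P_1'&=(P,W,W,P),&P_2'&=(W,P,P,W).
\end{align*}
Both $(P_1,P_2)$ and $(P_1',P_2')$ have the same symmetric $f$-divergences as $(P,W)$. Exchanging the first two copies maps $P_1$ to $P_2'$ and $P_2$ to $P_1'$. With $Q=P_1$ and $Q'=P_2'$, Lemma~\ref{l:com} bounds one of the two exponents by $-\log x-2\alpha\log y$, where
\begin{align}
x=\nu\cos\Delta+1-\nu,\qquad y=1+\cos\Delta-x.
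\end{align}
Let $\varphi$ attain $G_{2\alpha}(\Delta)$ and put $\psi=\Delta-\varphi$. Choose $\nu$ so that $x=\max\{\cos\Delta,\cos^2\varphi\}$. If $x=\cos\Delta$, then $y=1$. Otherwise $y\ge\cos^2\psi$, because $\cos^2\varphi+\cos^2\psi=1+\cos\Delta\cos(\varphi-\psi)$. In both cases the bound is at most $2\ell(\varphi)+4\alpha\ell(\psi)=2G_{2\alpha}(\Delta)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:seq}}
\label{a:seq}

For achievability it suffices to treat finite $K$, since $E_K^*$ is nondecreasing in $K$. Under $\rmH_i$, we have $J_\alpha(T_0,T_i)\le D(T_0\|P_i)+\alpha D(T_i\|P_i)$. By~\eqref{types} and the choice of $\eta_n$, the second phase is reached with vanishing probability. Thus $\mathsf{E}[\tau_n]=n+o(n)$.

An error in the first phase requires $J_\alpha(T_0,T_j)\le\eta_n$ for some $j\ne i$. By data processing, the same inequality then holds on any fixed coarser partition $\calA_m$. As $\eta_n\to0$, the compact sets $\{J_\alpha\le\eta_n\}$ shrink to $\{T_0=T_j\}$. The type bound on $\calA_m$ and lower semicontinuity of relative entropy show that this event has exponent at least
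\begin{align}
\min_R\big\{D(R\|P_i)+\alpha D(R\|P_j)\big\}\ge2\min\{1,\alpha\}\,\ell(\Delta_m(\bP)),
\end{align}
where all distributions are on $\calA_m$ and we used~\eqref{bhat}. Now let $m\to\infty$. In particular, the error probability vanishes for all tuples of distinct distributions.

An error in the second phase is an error of a fixed-length test of length $\lceil Kn\rceil$. By Theorem~\ref{th:main}, its guaranteed exponent can be made arbitrarily close to $KE(\Delta,0)$. The doubling test attains this value in the first regime.

For the converse, a test with $\tau_n\le\lceil Kn\rceil$ is a fixed-length test of that length. The argument of Appendix~\ref{a:main} applies along these lengths and gives $E^*_K(\Delta)\le KE(\Delta,0)$.

Next, let $\Delta<\pi/2$. Let $\bR$ and $\bR'$ be instances of $\rmH_1$ and $\rmH_2$, each with distinct classes, such that $I(\bR'\|\bR)<\infty$. Under $\bR'$, the test announces $\rmH_2$ with probability tending to one. Wald's identity and data processing give
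\begin{align}
\mathsf{E}_{\bR'}[\tau_n]\,I(\bR'\|\bR)+O(1)\ge(1-o(1))\log\frac1{\Pr_{\bR}\{\text{announce }\rmH_2\}}-\log2.
\end{align}
So the exponent on $\bR$ is at most $I(\bR'\|\bR)$. We apply this twice.

First take $Q=P_1=\Ber(\Delta)$ and $P_2=\Ber(0)$, with $\bR'=(P_2,P_1,P_2)$. The bound is $2\ell(\Delta)$. Then take $Q=P_1=\Ber(0)$ and $P_2=\Ber(\Delta)$, with $\bR'=(P_1,P_1',P_1)$, where $P_1'\ne P_1$ is a small perturbation of the density that represents the first letter. The bound is $2\alpha\ell(\Delta)+\alpha D(P_1'\|P_1)$, and the last term can be made arbitrarily small.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:null}}
\label{a:null}

Under $\rmH_i$, an error requires $i^*\ne i$ or $J_\alpha(T_0,T_i)\ge\lambda$. By Theorem~\ref{th:ach}, the first event has exponent at least $G_{2\alpha}(\Delta-2\delta)\ge\lambda$. The second implies $D(T_0\|Q)+\alpha D(T_i\|P_i)\ge\lambda$, so its exponent is at least $\lambda$ by~\eqref{types}.

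A false alarm requires an index $j$ and a pair $(Q',P')$ with $d(Q',P')\le\delta$ and $D(T_0\|Q')+\alpha D(T_j\|P')<\lambda$. Apply~\eqref{bhat} and the triangle inequality along $P_0,Q,Q',P',P_j$. This gives
\begin{align}
D(T_0\|Q)+\alpha D(T_j\|P_j)\ge2G_\alpha\big((d_n(P_0,P_j)-2\delta)_+\big)-\lambda\ge\lambda-o(1),
\end{align}
uniformly over $Q\in\calS_\delta(P_0)$. With~\eqref{types}, this proves the lower bound.

For the upper bound, let $\varphi$ attain $G_\alpha(\Delta-2\delta)$. Put $\psi:=\Delta-2\delta-\varphi$ and $u_0:=\pi/4-\Delta/2$. Compare the following two instances, where $P_0$ in the second has a letter of its own:
\begin{align}
\rmH_{\mathrm r}:&\quad P_0'=\Ber(u_0),\quad Q'=\Ber(u_0+\delta),\quad P_1'=\Ber(u_0+\Delta),\\
\rmH_1:&\quad Q=\Ber(u_0+\delta+\varphi),\quad P_1=\Ber(u_0+2\delta+\varphi).
\end{align}
For $u,v\in[u_0,u_0+\Delta]$,
\begin{align}
\frac{\partial^2}{\partial u^2}D(\Ber(v)\|\Ber(u))=\frac{2\cos^2v}{\cos^2u}+\frac{2\sin^2v}{\sin^2u}\le\frac4{1-\sin\Delta}.
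\end{align}
Hence $D(\Ber(v)\|\Ber(u))\le2(u-v)^2/(1-\sin\Delta)$. Let $T_0$ be the angular midpoint of $Q$ and $Q'$, let $T_1$ be that of $P_1$ and $P_1'$, and let $T_2=P_2=P_2'$. Both costs in Lemma~\ref{l:com}(b) are then at most
\begin{align}
\frac{\varphi^2+\alpha\psi^2}{2(1-\sin\Delta)}\le\frac{\ell(\varphi)+\alpha\ell(\psi)}{1-\sin\Delta}=\frac{G_\alpha(\Delta-2\delta)}{1-\sin\Delta}.
\end{align}
This proves the upper bound.\hfill$\square$

\end{document}
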